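\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\SFS}{\mathsf{S}}
\newcommand{\id}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Distributional Computational Graphs:\\ Error Bounds Independent of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
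The output law of a program with random inputs can be computed deterministically by pushing discrete distributions through its operations and compressing to $m$ atoms after each one. The usual error bounds charge one compression error per operation. We show that this accumulation is avoidable. If the compression is Gauss quadrature, then along any chain of monotone Lipschitz operations the sum of the single-step bounds can be replaced by their maximum. For nonexpansive operations on a bounded interval the Wasserstein-1 error is thus $O(1/m)$ at every depth, and tail probabilities are enclosed up to an exponentially small error. For the Euler--Maruyama scheme in $\BR^d$ with Lipschitz, possibly degenerate, coefficients, a moment-preserving compression attains the optimal rate $m^{-1/d}$ uniformly in the number of steps.

In contrast, every compression by conditional means makes Brownian motion collapse to a point as the time step shrinks, and for monotone programs with two state variables no deterministic method has a depth-independent rate.
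\end{abstract}

\noindent\textbf{Keywords:} Wasserstein distances, Quantization of probability measures, Gauss quadrature.\par
\noindent\textbf{MSC (2020):} Primary 65C30, 65D32; Secondary 60J05, 41A29

\section{Introduction}
A program with random inputs defines a probability distribution on its outputs. Monte Carlo simulation approximates this distribution by $m$ independent runs. For a scalar output with light tails the Wasserstein-1 error is of order $m^{-1/2}$ \cite{dBGM}. This is slow, but the length of the program plays no role in it.

Distributional computational graphs \cite{BESS,ESS} are a deterministic alternative. Each variable is stored as a distribution with $m$ atoms, each operation acts on these distributions, and the result is compressed back to $m$ atoms. One compression costs an error of order $1/m$, the square of the Monte Carlo error. The value of the method depends on whether this advantage survives a long computation.

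The available bounds suggest that it does not. Elias, Selby and Stanley-Marbell \cite{ESS} analyze the mean-split compression of \cite{BESS}. Their general bound contains the length of every path from a source to the output. For $N$ Euler--Maruyama steps they obtain $c\exp(c'\sqrt{N\log m})/m$, find numerical support for the exponent $\sqrt N$, and suggest that there is a fundamental trade-off between accuracy and the number of operations. For recursive optimal quantization of the same scheme in $\BR^d$, Pag\`es and Sagna \cite[Theorem 3.1]{PS} prove the bound $cNm^{-1/d}$.

We show that the trade-off is real for these two compression rules, and that it disappears for a rule that preserves moments. Such rules are old. Gauss quadrature has been used to discretize distributions in decision analysis \cite{MR,Smith}, as a moment closure \cite{McGraw}, and in filtering, where Zhao and Sarmavuori \cite{ZS} prove convergence as $m\to\infty$ at each fixed step. It is also known that a single moment-preserving replacement on a bounded interval costs $O(1/m)$ \cite{KV}. The quantitative results that we know for long computations rely on regularity. The recombination method of Litterer and Lyons \cite{LL} assumes smooth vector fields and a uniform H\"ormander condition. The derandomized Euler scheme of \cite{MRY} assumes four derivatives. The recent analysis of moment closures by Bal et al.\ \cite{Bal} assumes a smooth positive density and a smooth elliptic diffusion matrix of small oscillation. Our bounds use only Lipschitz continuity, together with monotonicity or the form of the Euler step. They need no ellipticity and no mixing.

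We make three contributions:
\begin{enumerate}
\item An error bound for computational trees in which a monotone path of any length costs as much as one compression, with a matching enclosure of tail probabilities.
\item The optimal quantization rate for the compressed Euler--Maruyama scheme, in every dimension and uniformly in the step size.
\item Lower bounds showing that the choice of compression and the restriction on the graph are both needed.
\end{enumerate}

The article proceeds as follows:
\begin{enumerate}
\item Section~\ref{s.def} fixes notation, defines the compression algorithms and gives examples.
\item Section~\ref{s.tree} proves the bound for trees.
\item Section~\ref{s.em} treats the Euler--Maruyama scheme.
\item Section~\ref{s.lower} proves the lower bounds.
\item Section~\ref{s.disc} discusses costs, limitations and open questions.
\end{enumerate}

\subsection{Main results}\label{s.main}
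Let $G=(V,E)$ be a finite tree whose edges are directed towards a terminal vertex $\Delta$. Write $\inn(v)$ for the inputs of $v$, and $\SFS\not\ni\Delta$ for the set of sources, that is, vertices without inputs. Every vertex has a compact interval $I_v$ of length $|I_v|>0$. The sources carry independent random variables with laws $\mu_s$ on $I_s$. Every other vertex applies a function
\[
f_v:\prod_{u\in\inn(v)}I_u\to I_v
\]
that is $L_u$-Lipschitz in its argument $x_u$, with $L_u>0$. Let $\mu_\Delta$ be the law of the output.

Let $Q_m\nu$ denote the $m$-point Gauss quadrature rule of a law $\nu$, regarded as a probability measure. The compressed laws are
\[
\hat\mu_s=Q_m\mu_s\quad(s\in\SFS),\qquad
\hat\mu_v=Q_m\Big(\Big(\bigotimes_{u\in\inn(v)}\hat\mu_u\Big)\circ f_v^{-1}\Big)\quad(v\notin\SFS).
\]
Let $\Lambda_v$ be the product of the $L_u$ over the vertices $u\neq\Delta$ of the path from $v$ to $\Delta$, including $v$, and put
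\[
D_v=\Lambda_v|I_v|.
\]
A single compression at $v$ changes the output law by $O(D_v/m)$. The triangle inequality therefore gives a total error $O(\sum_vD_v/m)$.

Call an edge $(u,v)$ \emph{monotone} if $f_v$ is a monotone function of $x_u$ whenever the other arguments are fixed. The direction may depend on those arguments. Define \emph{affine} edges in the same way. A vertex is \emph{free} if its outgoing edge is affine, or if it is a source whose law is supported on at most $m$ points. A \emph{monotone cover} is a family $\Gamma$ of vertex-disjoint directed paths that use only monotone edges and together contain every vertex that is not free. A path may be a single vertex, so a monotone cover always exists.

\begin{theorem}\label{thm.tree}
Let $m\geq2$, let $\Gamma$ be a monotone cover, and put $D_\Gamma=\sum_{\gamma\in\Gamma}\max_{v\in\gamma}D_v$. Then
\begin{equation}\label{e.main}
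W_1(\mu_\Delta,\hat\mu_\Delta)\leq\frac{2\pi}{m-1}\,D_\Gamma .
\end{equation}
If every edge is monotone, then for all $t\in(0,1]$ and $y\in\BR$ the distribution functions satisfy
\begin{equation}\label{e.tails}
F_{\hat\mu_\Delta}(y-tD_\Gamma)-\delta\leq F_{\mu_\Delta}(y)\leq F_{\hat\mu_\Delta}(y+tD_\Gamma)+\delta,
\qquad \delta=\frac{64\,\#\Gamma}{t^2}\,\e^{-2mt/5}.
\end{equation}
\end{theorem}

\begin{remark}\label{r.chain}
The basic case is a recursion $X_k=f_k(X_{k-1},\xi_k)$ on $[0,1]$ in which each $f_k(\cdot,\xi)$ is monotone and $1$-Lipschitz and each $\xi_k$ takes at most $m$ values. One path is then a cover, and $D_\Gamma=1$.
\begin{enumerate}
\item The error is at most $2\pi/(m-1)$ after any number of steps. This is optimal up to the constant, since no law with $m$ atoms is closer than $1/(4m)$ to the uniform law.
\item By \eqref{e.tails}, $O(t^{-1}\log(2/(t\delta)))$ atoms determine all tail probabilities up to a shift $t$ and an additive error $\delta$, again at any depth. Plain Monte Carlo needs about $1/\delta$ runs to observe an event of probability $\delta$.
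\item The algorithm does not use the intervals, the Lipschitz constants or the cover. They enter only the bound.
\end{enumerate}
\end{remark}

The Euler--Maruyama scheme is not covered by Theorem~\ref{thm.tree}. Its state is unbounded, its steps need not be monotone, and the product of their Lipschitz constants diverges as the step size tends to zero. For this scheme we compress by \emph{$r$-reductions}, which preserve the moments up to order $r$ of a bounded transform of each coordinate (Definition~\ref{def.reduction}).

\begin{theorem}\label{thm.em}
Under Assumption~\ref{a.sde}, let $\mu_k$ be the laws of the Euler--Maruyama scheme \eqref{e.em} in $\BR^d$, and let $\hat\mu_k$ be the laws computed with $r$-reductions as in Section~\ref{s.em-def}. There is a constant $c=c(T,K,d,d')$ such that, for all $N\geq1$ and $r\geq1$,
\[
\max_{0\leq k\leq N}W_2(\mu_k,\hat\mu_k)\leq\frac{c}{r}\,\big(1+\BE|Y_0|^4\big)^{1/2}.
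\]
The reductions can be chosen with at most $(r+1)^d+1$ atoms, and with at most $m$ atoms if $d=1$ and $r=2m-1$.
\end{theorem}

With $m$ atoms the error is thus $O(m^{-1/d})$. By Zador's theorem \cite[Theorem 6.2]{GL} no approximation with $m$ atoms has a better rate, even for Brownian motion.

Our last theorem marks the limits of these results. Write $\nu\leq_{cx}\nu'$ if $\int\phi\id\nu\leq\int\phi\id\nu'$ for all convex $\phi$. Any rule that replaces the cells of a partition by their conditional means decreases a law in this order. This includes the rules of \cite{ESS} and \cite{PS}.

\begin{theorem}\label{thm.lower}
Let $m\geq1$.
\begin{enumerate}
\item[(a)] Fix $T>0$. For each $N$ let $\hat\mu_0=\delta_0,\hat\mu_1,\dots,\hat\mu_N$ be laws with at most $m$ atoms such that $\hat\mu_{k+1}\leq_{cx}\hat\mu_k*\mathcal N(0,T/N)$. Then $\int x^2\id\hat\mu_N\to0$ as $N\to\infty$. In particular $W_1(\mathcal N(0,T),\hat\mu_N)\to\sqrt{2T/\pi}$.
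\item[(b)] Consider the recursions $(X_k,Y_k)=f_k(X_{k-1},Y_{k-1},\xi_k)$, $1\leq k\leq N$, on $[-1,1]\times[0,1]$ in which $X_0=0$, $Y_0$ is uniform, the $\xi_k$ are independent fair bits, and each $f_k(\cdot,\cdot,\xi)$ is coordinatewise nondecreasing and $1$-Lipschitz for the $\ell^1$-norm. Let a deterministic, possibly adaptive, algorithm approximate the law of $X_N$ from at most $mN$ evaluations of the $f_k$. Then on some such recursion its $W_1$ error is at least $\frac1{32}\min\{1,N/(8m)\}$.
\end{enumerate}
\end{theorem}

Monte Carlo with $m$ runs uses $mN$ evaluations and has expected error at most $m^{-1/2}$ on the class in (b). For monotone nonexpansive recursions driven by coin flips, and at equal numbers of evaluations, we obtain a dichotomy. With one state variable, deterministic propagation keeps its quadratic advantage at every depth. With two, every deterministic method loses to Monte Carlo in the worst case once $N$ exceeds a constant times $\sqrt m$, for large $m$.

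\section{Notation and Definitions}\label{s.def}
We write $\nu(u)=\int u\id\nu$, $F_\nu(y)=\nu(-\infty,y]$ and $a_\pm=\max\{\pm a,0\}$. The Euclidean norm of a vector or matrix is $|\cdot|$, and $\br{x}=(1+|x|^2)^{1/2}$. A law \emph{with at most $m$ atoms} is one supported on at most $m$ points. The letter $c$ denotes a positive constant that may change from line to line.

\subsection{Wasserstein spaces}
For $p\geq1$, $W_p(\nu,\hat\nu)$ is the minimum of $(\BE|X-\hat X|^p)^{1/p}$ over all couplings of $X\sim\nu$ and $\hat X\sim\hat\nu$. We use the gluing lemma and the duality $W_1(\nu,\hat\nu)=\sup\{\hat\nu(u)-\nu(u):\|u\|_\Lip\leq1\}$; see \cite{Villani}.

For laws on $\BR$ we say that $\hat\nu$ is \emph{$(t,\delta)$-close} to $\nu$ if
\[
\hat\nu(H)\leq\nu(H^t)+\delta\quad\text{for every closed half-line }H,
\]
where $H^t$ is the closed $t$-neighborhood of $H$. The parameters add when two such relations are composed. Taking $H=(-\infty,y-t]$, and then $H=[y+t+\eta,\infty)$ with $\eta\downarrow0$, gives
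\begin{equation}\label{e.close}
F_{\hat\nu}(y-t)-\delta\leq F_\nu(y)\leq F_{\hat\nu}(y+t)+\delta.
\end{equation}

\begin{lemma}\label{l.stable}
Let $\nu,\hat\nu$ be laws on a compact interval, and apply to both an independent random $L$-Lipschitz map $f$. This multiplies their $W_1$ distance by at most $L$. If $f$ is almost surely monotone, it turns $(t,\delta)$-closeness into $(Lt,\delta)$-closeness.
\end{lemma}
\begin{proof}
For the first claim apply $f$ to an optimal coupling. For the second, fix $f$ and extend it to $\BR$ by constants. Then $f^{-1}(H)$ is empty, all of $\BR$, or a closed half-line, and its $t$-neighborhood lies in $f^{-1}(H^{Lt})$. Now average over $f$.
\end{proof}

\subsection{Quantization and compression algorithms}
Write $\nu\equiv\nu'$ if two compactly supported laws on $\BR$ have the same moments of order at most $2m-1$. We recall the basic facts about Gauss quadrature \cite[Section 1.4]{Gautschi}.
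\begin{enumerate}
\item[(G1)] There is exactly one law $Q_m\nu\equiv\nu$ with at most $m$ atoms. In particular $\nu\equiv\nu'$ implies $Q_m\nu=Q_m\nu'$.
\item[(G2)] Either $Q_m\nu=\nu$, or the atoms of $Q_m\nu$ lie in the interior of the convex hull of the support of $\nu$.
\item[(G3)] If $\phi$ is smooth and $\phi^{(2m)}\geq0$, then $(Q_m\nu)(\phi)\leq\nu(\phi)$.
\end{enumerate}
For unbounded laws we use the transform $\sigma(x)=x/\sqrt{1+x^2}$.

\begin{definition}\label{def.reduction}
Let $\nu$ be a law on $\BR^d$ with finite fourth moment. A law $\hat\nu$ is an \emph{$r$-reduction} of $\nu$ if $\hat\nu(\br{\cdot}^4)\leq\nu(\br{\cdot}^4)$ and the two laws give the same integral to
\[
\sigma(x_1)^{\alpha_1}\cdots\sigma(x_d)^{\alpha_d}\qquad\text{for all }\alpha\in\{0,\dots,r\}^d.
\]
\end{definition}

\begin{lemma}\label{l.exist}
There is an $r$-reduction with at most $(r+1)^d+1$ atoms. For $d=1$, mapping $\nu$ by $\sigma$, applying $Q_m$ and mapping back gives a $(2m-1)$-reduction.
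\end{lemma}
\begin{proof}
By the Richter--Tchakaloff theorem \cite{BT}, the integrals of any $n$ integrable functions are reproduced by a law with at most $n+1$ atoms. Apply it to $\br{\cdot}^4$ and the nonconstant products above. For $d=1$, the Gauss nodes lie in $(-1,1)$ by (G2). In the variable $s=\sigma(x)$ we have $\br{x}^4=(1-s^2)^{-2}=\sum_{j\geq0}(j+1)s^{2j}$, and (G3) applies to every term.
\end{proof}

\subsection{Examples}
\subsubsection{Queues and monotone expressions}
The workload of a queue with buffer $b$ satisfies
\[
X_k=\min\{b,\max\{0,X_{k-1}+\xi_k\}\}.
\]
Let the $\xi_k$ have arbitrary laws on $[-b,b]$. Represent each step by an addition followed by a truncation. The sources $\xi_k$ are free because they enter affinely, and the other vertices form one monotone path. Hence the error is at most $6\pi b/(m-1)$ for every $N$. The compression term of \cite[Theorem 1.1]{ESS} is of order $N^2b/m$ for this graph.

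More generally, the edges into sums, differences, products, maxima, minima and monotone functions of one variable are all monotone. Suppose that every edge is monotone and that $I_v$ is the range of $f_v$. Then $D_v$ is at most the sum of $D_s$ over the sources that lead to $v$. Form a cover by joining each vertex to an input that has the most sources leading to it. The path from a source to $\Delta$ meets at most $1+\log_2\#\SFS$ members of this cover, so
\[
D_\Gamma\leq(1+\log_2\#\SFS)\sum_{s\in\SFS}D_s.
\]
Thus even without free vertices, the path length in \cite[Theorem 1.1]{ESS} is replaced by a logarithm of the number of sources.

\subsubsection{The Euler--Maruyama approximation scheme}\label{s.em-def}
Fix $T>0$, a drift $a:[0,T]\times\BR^d\to\BR^d$ and a diffusion coefficient $b:[0,T]\times\BR^d\to\BR^{d\times d'}$. With $h=T/N$, the scheme is
\begin{equation}\label{e.em}
Y_{k+1}=Y_k+g_k(Y_k,\xi_k),\qquad g_k(x,\xi)=h\,a(kh,x)+\sqrt h\,b(kh,x)\xi,
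\end{equation}
where the $\xi_k$ are standard Gaussian vectors in $\BR^{d'}$, independent of each other and of $Y_0$. Let $\mu_k$ be the law of $Y_k$.

\begin{assumption}\label{a.sde}
For every $t$, the maps $a(t,\cdot)$ and $b(t,\cdot)$ are $K$-Lipschitz and $|a(t,0)|,|b(t,0)|\leq K$. Moreover $\BE|Y_0|^4<\infty$.
\end{assumption}

Let $\hat\xi$ be a centered random vector whose law is an $r$-reduction of the law of $\xi_0$. For $d'=1$ the Gauss construction of Lemma~\ref{l.exist} is symmetric by (G1), hence centered. In general one adds the $d'$ coordinates to the functions in the Richter--Tchakaloff theorem.

The compressed scheme starts from any $r$-reduction $\hat\mu_0$ of $\mu_0$. Given $\hat\mu_k$, let $\tilde\mu_{k+1}$ be the law of $X+g_k(X,\hat\xi)$, where $X\sim\hat\mu_k$ is independent of $\hat\xi$. Then let $\hat\mu_{k+1}$ be any $r$-reduction of $\tilde\mu_{k+1}$.

\section{Upper Bound for Computational Trees}\label{s.tree}
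We attach to every Lipschitz function $u$ a polynomial $\CS u$ that lies slightly below it. Compression does not change the integral of $\CS u$, and monotone nonexpansive operations can move it in only one direction. The gap $u-\CS u$ is therefore paid once, at the end. One-sided approximations of a step function go back to Chebyshev, Markov and Stieltjes \cite[Section 3.41]{Szego}, and ours has the form used by Beurling \cite{Vaaler}. The new ingredient is Lemma~\ref{l.commute}.

Call a polynomial $q$ \emph{admissible} if $\deg q\leq2m-3$, $q\geq0$ on $[-1,1]$ and $\int_{-1}^1sq(s)\id s=1$. For such $q$ and $s\in[-1,1]$ put
\[
B(s)=\int_{-1}^szq(z)\id z,\qquad \beta(s)=\one_{\{s>0\}}-B(s),\qquad \tau=\int_{-1}^1z^2q(z)\id z.
\]
The polynomial $B$ has degree at most $2m-1$. It decreases on $[-1,0]$ from $B(-1)=0$ and increases on $[0,1]$ to $B(1)=1$. Consequently
\begin{equation}\label{e.beta}
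0\leq\beta(s)\leq\beta(\theta s)\quad(|s|\leq1,\ 0<\theta\leq1),\qquad\int_{-1}^1\beta(s)\id s=\tau,
\end{equation}
where the last identity is an integration by parts.

For a Lipschitz function $u$ on a compact interval $I$ with $|I|\leq1$, and $x\in I$, define
\[
\CR u(x)=\int_I\big[\beta(x-y)\,u'(y)_++\beta(y-x)\,u'(y)_-\big]\id y,\qquad \CS u=u-\CR u.
\]

\begin{lemma}\label{l.poly}
The function $\CS u$ is a polynomial of degree at most $2m-1$, and $0\leq u-\CS u\leq2\tau\|u\|_\Lip$.
\end{lemma}
\begin{proof}
Let $\alpha=\min I$. Since $u(x)=u(\alpha)+\int_I\one_{\{x>y\}}u'(y)\id y$, we have
\begin{equation}\label{e.S}
\CS u(x)=u(\alpha)+\int_I\big[B(x-y)\,u'(y)_++(B(y-x)-1)\,u'(y)_-\big]\id y.
\end{equation}
This is a polynomial in $x$. The two bounds follow from \eqref{e.beta}.
\end{proof}

\begin{lemma}\label{l.commute}
Let $I,J$ be compact intervals of length at most $1$, and let $f:I\to J$ be a random monotone $1$-Lipschitz map. Put $Pu(x)=\BE\,u(f(x))$. Then for every Lipschitz function $u$ on $J$,
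\[
P(\CS u)\leq\CS(Pu)\quad\text{on }I.
\]
\end{lemma}
\begin{proof}
We must show that $\CR(Pu)\leq P(\CR u)$. First let $f$ be deterministic and nondecreasing. Then $(u\circ f)'=u'(f)f'$ almost everywhere, where the product is read as $0$ when $f'=0$. If $y\neq x$ and $f'(y)>0$, then
\[
f(x)-f(y)=\theta(x-y)\quad\text{for some }\theta\in(0,1].
\]
By \eqref{e.beta} and the substitution $z=f(y)$,
\begin{align*}
\CR(u\circ f)(x)
&\leq\int_I\big[\beta(f(x)-f(y))\,u'(f(y))_++\beta(f(y)-f(x))\,u'(f(y))_-\big]f'(y)\id y\\
&=\int_{f(I)}\big[\beta(f(x)-z)\,u'(z)_++\beta(z-f(x))\,u'(z)_-\big]\id z\\
&\leq\CR u(f(x)).
\end{align*}
The operator $\CR$ commutes with the reflection $x\mapsto-x$, so the same inequality holds for nonincreasing $f$.

For random $f$, Fubini's theorem gives $(Pu)'=\BE\,(u\circ f)'$ almost everywhere. The maps $a\mapsto a_\pm$ are convex and $\beta\geq0$. Hence $\CR(Pu)\leq\BE\,\CR(u\circ f)\leq P(\CR u)$.
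\end{proof}

We need two choices of $q$, one for each assertion of Theorem~\ref{thm.tree}. Put $\delta_m(t)=64t^{-2}\e^{-2mt/5}$.

\begin{lemma}\label{l.q}
\begin{enumerate}
\item[(i)] If $m\geq3$, there is an admissible $q$ with $\tau\leq\pi/(m-1)$.
\item[(ii)] If $t\in(0,1]$ and $\delta_m(t)<1$, there is an admissible $q$ with $B(s)\geq\one_{\{s\geq t\}}-\delta_m(t)$ on $[-1,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $n$ be the odd element of $\{m-1,m\}$. The Legendre polynomial of degree $n$ vanishes at $0$. Its positive zeros $\cos\theta_1>\cos\theta_2>\cdots$ satisfy $\theta_i\geq(i-\frac12)\pi/n$ \cite[Theorem 6.21.3]{Szego}. Taking $i=(n-1)/2$ shows that the smallest positive zero $s_*$ is at most $\sin(\pi/n)$.

Let $q_0(s)=\prod(s-s_i)^2$, where $s_i$ runs over the zeros other than $0$ and $s_*$. Then $\deg q_0=2n-4$. The $n$-point Gauss--Legendre rule is exact for $sq_0$ and $s^2q_0$, and only the node $s_*$ contributes. Thus
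\[
\int_{-1}^1sq_0\id s>0,\qquad\int_{-1}^1s^2q_0\id s=s_*\int_{-1}^1sq_0\id s.
\]
Normalizing $q_0$ gives $\tau=s_*\leq\pi/(m-1)$.

(ii) Let $C_\ell$ be the Chebyshev polynomial of degree $\ell=\lfloor(2m-3)/4\rfloor\geq(m-3)/2$, and let
\[
q_0(s)=C_\ell\big(1+s(t-s)\big)^2.
\]
On $[-1,0]\cup[t,1]$ the argument lies in $[-1,1]$, so $q_0\leq1$ there. Hence the integral of $|s|q_0$ over each of these two intervals is at most $1/2$.

On $[t/4,3t/4]$ we have $s(t-s)\geq3t^2/16$. We use $C_\ell(1+x)\geq\frac12(1+\sqrt{2x})^\ell$ for $x\geq0$, and $1+3t/5\geq\e^{2t/5}$ for $t\in[0,1]$. These give
\[
A:=\int_0^tsq_0\id s\geq\frac{t^2}{16}\,\e^{4\ell t/5}\geq\frac{t^2}{16}\,\e^{-6/5}\e^{2mt/5}\geq\frac1{\delta_m(t)}>1.
\]
Therefore $\int_{-1}^1sq_0\id s\geq A-\frac12\geq A/2$. After normalizing $q_0$ we get $B(0)\geq-1/A$ and $B(t)\geq1-1/A$. The claim follows because $B$ has its minimum at $0$ and increases on $[0,1]$.
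\end{proof}

\subsection{Approximation errors}
We first treat a single path. The result holds for every moment-preserving compression that stays within the given intervals.

\begin{proposition}\label{p.chain}
Let $I_0,\dots,I_N$ be compact intervals of length at most $1$. For $1\leq k\leq N$ let $P_k$ be the Markov kernel of a random monotone $1$-Lipschitz map $I_{k-1}\to I_k$. Let $\nu_k,\hat\nu_k$ be laws on $I_k$ with
\[
\nu_k=\nu_{k-1}P_k,\qquad\hat\nu_0\equiv\nu_0,\qquad\hat\nu_k\equiv\hat\nu_{k-1}P_k.
\]
Then $W_1(\nu_N,\hat\nu_N)\leq2\pi/(m-1)$, and $\hat\nu_N$ is $(t,\delta_m(t))$-close to $\nu_N$ for every $t\in(0,1]$.
\end{proposition}
\begin{proof}
Fix an admissible $q$ and a Lipschitz function $u$ on $I_N$. Put $u_N=u$ and $u_{k-1}=P_ku_k$. By Lemmas~\ref{l.poly} and \ref{l.commute},
\[
\hat\nu_k(\CS u_k)=\hat\nu_{k-1}(P_k\CS u_k)\leq\hat\nu_{k-1}(\CS u_{k-1}).
\]
Iterating this inequality gives
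\begin{equation}\label{e.key}
\hat\nu_N(\CS u)\leq\hat\nu_0(\CS u_0)=\nu_0(\CS u_0)\leq\nu_0(u_0)=\nu_N(u).
\end{equation}
Hence $\hat\nu_N(u)-\nu_N(u)\leq2\tau\|u\|_\Lip$. Duality and Lemma~\ref{l.q}(i) give the $W_1$ bound for $m\geq3$. For $m=2$ the bound is trivial.

For the second claim we may assume $\delta_m(t)<1$. Take $q$ from Lemma~\ref{l.q}(ii), and let $u:\BR\to[0,1]$ be nondecreasing and Lipschitz. With $\alpha=\min I_N$, formula \eqref{e.S} gives
\[
\CS u(x)\geq u(\max\{\alpha,x-t\})-\delta_m(t)\geq u(x-t)-\delta_m(t),\qquad x\in I_N.
\]
Insert this in \eqref{e.key} and let $u$ decrease to $\one_{[y-t,\infty)}$. We obtain
\[
\hat\nu_N[y,\infty)\leq\nu_N[y-t,\infty)+\delta_m(t).
\]
Reflecting all the intervals gives the inequality for the other half-lines.
\end{proof}

Now return to the tree. For $U\subset V$ let $\mu_v^U$ be the laws obtained by applying $Q_m$ only at the vertices of $U$. The inputs of a vertex depend on disjoint sets of sources, so $\mu^\emptyset_\Delta=\mu_\Delta$. Also $\mu^V_v=\hat\mu_v$, and each $\mu_v^U$ is supported in $I_v$ by (G2).

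\begin{lemma}\label{l.free}
If $U$ contains every vertex that is not free, then $\mu^U_\Delta=\hat\mu_\Delta$.
\end{lemma}
\begin{proof}
We show by induction from the sources that $\mu_v^U\equiv\hat\mu_v$, with equality unless $v$ has an affine outgoing edge. This is clear for sources.

Let $v\notin\SFS$, and let $p$ be a polynomial of degree at most $2m-1$. In each argument that enters through an affine edge, $p\circ f_v$ is again such a polynomial. Replacing the laws $\mu_u^U$, $u\in\inn(v)$, by $\hat\mu_u$ one at a time therefore leaves its integral unchanged. Thus $\mu_v^U\equiv\hat\mu_v$. If $v$ has no affine outgoing edge, then $v\in U$, and equality follows from (G1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.tree}]
List the paths of $\Gamma$ as $\gamma_1,\gamma_2,\dots$ so that the distance from the last vertex of $\gamma_j$ to $\Delta$ is nonincreasing in $j$. Let $U_j$ be the union of the first $j$ paths. We compare the evaluations for $U_{j-1}$ and $U_j$. Write $\gamma_j=(v_0,\dots,v_N)$ and $D=\max_kD_{v_k}$.

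The subtrees that feed into $\gamma_j$ are disjoint from it, so they produce the same laws in both evaluations. Treat their outputs as independent noise. The step from $v_{k-1}$ to $v_k$ is then a random monotone $L_{v_{k-1}}$-Lipschitz map, with the same law in both evaluations.

Multiply the variable at $v_k$ by $\Lambda_{v_k}/D$. The intervals now have length at most $1$. The maps are $1$-Lipschitz, since $\Lambda_{v_{k-1}}=L_{v_{k-1}}\Lambda_{v_k}$, and the relation $\equiv$ is unaffected. So Proposition~\ref{p.chain} applies to the rescaled laws $\mu^{U_{j-1}}_{v_k}$ and $\mu^{U_j}_{v_k}$.

By the order of the paths, no vertex strictly after $v_N$ belongs to $U_j$. Hence in both evaluations the output is the same independent random function of the rescaled variable at $v_N$. This function is $D$-Lipschitz, and it is monotone if all edges are. Lemma~\ref{l.stable} gives
\[
W_1\big(\mu_\Delta^{U_{j-1}},\mu_\Delta^{U_j}\big)\leq\frac{2\pi D}{m-1}.
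\]
If all edges are monotone, it also shows that $\mu_\Delta^{U_j}$ is $(tD,\delta_m(t))$-close to $\mu_\Delta^{U_{j-1}}$. Sum over $j$ and use Lemma~\ref{l.free}. This proves \eqref{e.main}, and \eqref{e.tails} follows from \eqref{e.close}.
\end{proof}

\section{Error Bounds for the Euler--Maruyama Scheme}\label{s.em}
We construct a random perturbation of size $1/r$ after which a law and its $r$-reductions become identical. The perturbed computation then contains no compression at all. It is, up to small terms, an Euler scheme whose coefficients are evaluated at slightly wrong points, and Gronwall's lemma applies. The idea is related to Krylov's shaking of the coefficients \cite{Krylov} and to compensated summation \cite{Kahan}. In this section constants depend only on $T,K,d,d'$.

\subsection{A perturbation that hides the compression}
Let $\ell=\lfloor r/5\rfloor+1$. Let $Z=(Z_1,\dots,Z_d)$ have independent coordinates with the Jackson density
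\[
J(z)\propto\Big(\frac{\sin(\ell z/2)}{\sin(z/2)}\Big)^{10},\qquad z\in[-\pi,\pi].
\]
This is an even trigonometric polynomial of degree $5(\ell-1)\leq r$. The ratio of sines is at most $\min\{\ell,\pi/|z|\}$ in absolute value, and it is at least $2\ell/\pi$ for $|z|\leq\pi/\ell$. So the normalizing constant is at least $c\ell^9$, and $\BE Z_1^8\leq c\ell^{-8}$. Therefore
\begin{equation}\label{e.zeta}
\BE(1+r|Z|)^8\leq c.
\end{equation}
Put
\[
\Theta(\varphi,e)=\frac{\sin\varphi}{\sqrt{\cos^2\varphi+e^2}},\qquad
\rho(x,z)=\big(\Theta(\arctan x_i+z_i,1/r)-x_i\big)_{i=1}^d.
\]
For a law $\nu$ on $\BR^d$ let $\Pi\nu$ be the law of $X+\rho(X,Z)$, where $X\sim\nu$ is independent of $Z$.

\begin{lemma}\label{l.hide}
If $\hat\nu$ is an $r$-reduction of $\nu$, then $\Pi\hat\nu=\Pi\nu$.
\end{lemma}
\begin{proof}
For bounded measurable $\phi$, the function
\[
\theta\mapsto\BE\,\phi(\sin(\theta+Z_1))=\int_{-\pi}^\pi\phi(\sin\varphi)J(\varphi-\theta)\id\varphi
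\]
is a trigonometric polynomial of degree at most $r$. It is invariant under $\theta\mapsto\pi-\theta$ because $Z_1$ is symmetric. It is therefore a polynomial of degree at most $r$ in $\sin\theta$.

Now $\Theta(\varphi,1/r)$ is a function of $\sin\varphi$, and $\sin(\arctan x_i)=\sigma(x_i)$. Hence, for bounded measurable $\phi_1,\dots,\phi_d$, the function $x\mapsto\BE\prod_i\phi_i(x_i+\rho_i(x,Z))$ is a linear combination of the products in Definition~\ref{def.reduction}. Thus $\Pi\hat\nu$ and $\Pi\nu$ agree on product functions, and so they are equal.
\end{proof}

\begin{lemma}\label{l.rho}
For $j=0,1,2$ and all $x,z\in\BR^d$,
\[
|\nabla_x^j\rho(x,z)|\leq\frac cr\,(1+r|z|)^4\,\br{x}^{2-j}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $d=1$. Put $\varepsilon=1/r$, $\zeta=1+r|z|$ and $\theta=\arctan x$, so that $\cos\theta=1/\br{x}$. Then $\rho(x,z)=F(\theta)$, where
\[
F(\theta)=\Theta(\theta+z,\varepsilon)-\Theta(\theta,0).
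\]
For $0\leq e\leq1$, each partial derivative of $\Theta$ of order $i\leq3$ is bounded by $cw^{-i-1}$, where $w=(\cos^2\varphi+e^2)^{1/2}$. This follows from the chain rule, since $(p,e)\mapsto(p^2+e^2)^{-1/2}$ is homogeneous of degree $-1$ and $w\leq\sqrt2$. We claim that
\begin{equation}\label{e.F}
|F^{(j)}(\theta)|\leq c\,\varepsilon\zeta^4\br{x}^{j+2},\qquad j=0,1,2.
\end{equation}

Suppose first that $\varepsilon\zeta\br{x}\leq1/2$, that is, $\varepsilon+|z|\leq\frac12\cos\theta$. Then $w\geq\frac12\cos\theta$ on the segment from $(\theta,0)$ to $(\theta+z,\varepsilon)$. The mean value theorem gives $|F^{(j)}(\theta)|\leq c\,\varepsilon\zeta\br{x}^{j+2}$.

Otherwise $1/\varepsilon<2\zeta\br{x}$. Bounding the two terms of $F$ separately gives
\[
|F^{(j)}(\theta)|\leq c\,\varepsilon^{-j-1}+c\br{x}^{j+1}\leq c\,(\zeta\br{x})^{j+1}\leq c\,\varepsilon\,(\zeta\br{x})^{j+2}.
\]
This proves \eqref{e.F}. The lemma follows from the chain rule, since $\theta'(x)=\br{x}^{-2}$ and $|\theta''(x)|\leq2\br{x}^{-3}$.
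\end{proof}

The case $j=0$ and \eqref{e.zeta} give
\begin{equation}\label{e.blur}
W_2(\nu,\Pi\nu)^2\leq cr^{-2}\,\nu(\br{\cdot}^4).
\end{equation}
Apply \eqref{e.blur} and Lemma~\ref{l.hide} in dimension $d'$ to the laws of $\xi_0$ and $\hat\xi$. We find a coupling of $\hat\xi$ with a standard Gaussian vector $\xi$ such that
\begin{equation}\label{e.noise}
\BE\xi=\BE\hat\xi=0,\qquad\BE|\xi-\hat\xi|^2\leq cr^{-2},\qquad\BE|\hat\xi|^4\leq c.
\end{equation}

\subsection{Error bound for the Euler--Maruyama scheme}
By Assumption~\ref{a.sde} and \eqref{e.noise}, for fixed $x$ the increment $\hat g=g_k(x,\hat\xi)$ satisfies
\begin{equation}\label{e.incr}
|\BE\hat g|\leq ch\br{x},\qquad\BE|\hat g|^2\leq ch\br{x}^2,\qquad\BE|\hat g|^4\leq ch^2\br{x}^4.
\end{equation}
Put $M=\BE\br{Y_0}^4$.

\begin{lemma}\label{l.moment}
We have $\hat\mu_k(\br{\cdot}^4)\leq cM$ for $0\leq k\leq N$.
\end{lemma}
\begin{proof}
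Expanding the square gives
\[
\br{x+\hat g}^4\leq\br{x}^4+4\br{x}^2\,x\cdot\hat g+c\,\big(\br{x}^2|\hat g|^2+|\hat g|^4\big).
\]
By \eqref{e.incr}, an Euler step multiplies the integral of $\br{\cdot}^4$ by at most $1+ch$. A reduction does not increase it, and $(1+ch)^N\leq\e^{cT}$.
\end{proof}

\begin{lemma}\label{l.step}
For $0\leq k<N$,
\[
W_2(\mu_{k+1},\Pi\hat\mu_{k+1})^2\leq(1+ch)\,W_2(\mu_k,\Pi\hat\mu_k)^2+chr^{-2}M.
\]
\end{lemma}
\begin{proof}
By the gluing lemma there is a triple $(Y,X,Z)$ with the following properties. The variable $X\sim\hat\mu_k$ is independent of $Z$, and $Y$ and $U=X+\rho(X,Z)$ form an optimal coupling of $\mu_k$ and $\Pi\hat\mu_k$. Take $(\xi,\hat\xi)$ as in \eqref{e.noise}, independent of this triple. Put $\hat g=g_k(X,\hat\xi)$ and
\[
Y'=Y+g_k(Y,\xi),\qquad U'=X+\hat g+\rho(X+\hat g,Z).
\]
Note that $U'$ uses the same $Z$ as $U$. We have $Y'\sim\mu_{k+1}$. The variable $X+\hat g$ has law $\tilde\mu_{k+1}$ and is independent of $Z$. So $U'$ has law $\Pi\tilde\mu_{k+1}$, which equals $\Pi\hat\mu_{k+1}$ by Lemma~\ref{l.hide}.

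Write $Y'-U'=(Y-U)+A_1-A_2$, where
\[
A_1=g_k(Y,\xi)-g_k(X,\hat\xi),\qquad A_2=\rho(X+\hat g,Z)-\rho(X,Z).
\]
Let $\bar\BE$ denote expectation given $(Y,X,Z)$. Put $\omega=r^{-1}(1+r|Z|)^4$ and $\Xi=\omega\br{X}^2$. Lemma~\ref{l.rho} gives $|Y-X|\leq|Y-U|+c\,\Xi$. By Assumption~\ref{a.sde} and \eqref{e.noise},
\[
|\bar\BE A_1|\leq Kh|Y-X|,\qquad\bar\BE|A_1|^2\leq ch\big(|Y-X|^2+r^{-2}\br{X}^2\big).
\]
By Taylor's formula and Lemma~\ref{l.rho},
\[
|A_2-\nabla_x\rho(X,Z)\hat g|\leq c\,\omega|\hat g|^2,\qquad|\nabla_x\rho(X,Z)|\leq c\,\omega\br{X}.
\]
Together with \eqref{e.incr} this gives $|\bar\BE A_2|\leq ch\,\Xi$ and $\bar\BE|A_2|^2\leq ch\,\Xi^2$. Therefore
\begin{align*}
\bar\BE|Y'-U'|^2&=|Y-U|^2+2(Y-U)\cdot\bar\BE(A_1-A_2)+\bar\BE|A_1-A_2|^2\\
&\leq(1+ch)|Y-U|^2+ch\,\Xi^2.
\end{align*}
Finally $\BE\,\Xi^2\leq cr^{-2}M$, by the independence of $X$ and $Z$, \eqref{e.zeta} and Lemma~\ref{l.moment}.
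\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.em}]
Since $\Pi\hat\mu_0=\Pi\mu_0$, inequality \eqref{e.blur} gives $W_2(\mu_0,\Pi\hat\mu_0)^2\leq cr^{-2}M$. Iterating Lemma~\ref{l.step} and using $kh\leq T$, we get $W_2(\mu_k,\Pi\hat\mu_k)^2\leq cr^{-2}M$ for all $k\leq N$. The same bound holds for $W_2(\Pi\hat\mu_k,\hat\mu_k)^2$, by \eqref{e.blur} and Lemma~\ref{l.moment}. The triangle inequality gives the estimate, and Lemma~\ref{l.exist} gives the number of atoms.
\end{proof}

\section{Lower Bounds}\label{s.lower}
\subsection{Compression by conditional means}
We use a penalized second moment that compression cannot increase and that one step of noise barely changes.

\begin{proof}[Proof of Theorem~\ref{thm.lower}(a)]
Rescale space so that the increment $\xi$ is a centered Gaussian variable with $\BE|\xi|^3=1$, and call the rescaled laws $\nu_k$. We must show that $\int x^2\id\nu_N=o(N)$.

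For a law $\nu$ with finite second moment let
\[
e_j(\nu)=\min_{c_1,\dots,c_j}\int\min_i(x-c_i)^2\id\nu.
\]
The minimum is attained, and each optimal point whose cell has positive mass is the mean of that cell \cite[Section 4]{GL}. The quantity
\[
M_j(\nu)=\int x^2\id\nu-e_j(\nu)=\max_{c_1,\dots,c_j}\int\max_i(2c_ix-c_i^2)\id\nu
\]
is nondecreasing in the convex order. Fix $\eta\in(0,1)$. Set $\kappa_{m+1}=1$ and $\kappa_j=(544\,m\kappa_{j+1}/\eta)^2$ for $j=m,\dots,2$. Define
\[
\Phi(\nu)=\max_{1\leq j\leq m}\Big(M_j(\nu)-\sum_{i=2}^j\kappa_i\Big).
\]
Let $X\sim\nu$ have at most $m$ atoms and be independent of $\xi$, and let $\nu'$ be the law of $X+\xi$. We claim that
\begin{equation}\label{e.Phi}
\Phi(\nu')\leq\Phi(\nu)+\eta.
\end{equation}

Let $j$ attain the maximum in $\Phi(\nu')$, with optimal points $c_1<\dots<c_j$. For $i<j$ put $w_i=c_{i+1}-c_i$ and $b_i=(c_i+c_{i+1})/2$. The choice of $j$ has two consequences.

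First, if $j\geq2$ then $e_{j-1}(\nu')-e_j(\nu')\geq\kappa_j$. Assigning the cell of $c_i$ to $c_{i+1}$ raises the squared error by at most $w_i^2$. Hence $w_i\geq\sqrt{\kappa_j}\geq32$.

Second, $e_j(\nu')-e_{j+1}(\nu')\leq\kappa_{j+1}$. For $j<m$ this follows from maximality. For $j=m$ it follows from $e_m(\nu')\leq\BE\xi^2\leq1$. Adding the point $b_i$ lowers the squared distance by at least $w_i^2/8$ on $\{|x-b_i|\leq w_i/8\}$. Since $\BP(|\xi|\leq w_i/16)\geq1/2$, we obtain
\[
\BP(|X-b_i|\leq w_i/16)\leq2\,\BP(|X+\xi-b_i|\leq w_i/8)\leq16\kappa_{j+1}/w_i^2.
\]

The function $\phi(x)=\max_i(2c_ix-c_i^2)$ is an affine function plus $\sum_{i<j}2w_i(x-b_i)_+$. Moreover, for every $x$,
\[
\BE(x+\xi)_+-x_+\leq\BE(|\xi|-|x|)_+\leq\min\{1,x^{-2}\}.
\]
It follows that
\[
\Phi(\nu')-\Phi(\nu)\leq\nu'(\phi)-\nu(\phi)\leq\sum_{i<j}2w_i\,\frac{16\kappa_{j+1}+256}{w_i^2}\leq\sum_{i<j}\frac{544\,\kappa_{j+1}}{\sqrt{\kappa_j}}\leq\eta,
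\]
which is \eqref{e.Phi}.

Since $\Phi$ is nondecreasing in the convex order and $\Phi(\delta_0)=0$, we get $\Phi(\nu_N)\leq N\eta$. As $e_m(\nu_N)=0$, this means that $\int x^2\id\nu_N\leq N\eta+\sum_{i=2}^m\kappa_i$. Divide by $N$, let $N\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{remark}
Suppose that the mean-split rule is applied to the noise and after each full Euler step. By Jensen's inequality the proof of Lemma~\ref{l.moment} still applies, so the error is bounded in $N$. The growth $\e^{c\sqrt N}$ suggested by the experiments in \cite{ESS} therefore cannot continue indefinitely in this setting. Theorem~\ref{thm.lower}(a) shows what happens instead for Brownian motion.
\end{remark}

\subsection{Two state variables}
The proof uses the classical device of functions that vanish at all evaluation points \cite{Novak}.

\begin{proof}[Proof of Theorem~\ref{thm.lower}(b)]
Given $1$-Lipschitz functions $\phi_k:[0,1]\to[0,1/N]$, put
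\[
f_k(x,y,\xi)=\Big(\Big[x+\frac{y+\phi_k(y)-\xi}4\Big],\ \frac{y+\xi}2\Big),
\]
where $[\cdot]$ denotes truncation to $[-1,1]$. The function $y+\phi_k(y)$ is nondecreasing and $2$-Lipschitz, so this recursion belongs to the class. Each $Y_k$ is uniform, and $Y_{k-1}-\xi_k=2(Y_{k-1}-Y_k)$. By induction the truncation never acts, and
\[
X_k=\frac{Y_0-Y_k}2+\frac14\sum_{i=1}^k\phi_i(Y_{i-1}),\qquad\BE X_N=\frac14\sum_{k=1}^N\int_0^1\phi_k(y)\id y.
\]

Run the algorithm with all $\phi_k=0$. Let $A_k$ be the set of $y$-coordinates at which it evaluates $f_k$. It returns the same answer for
\[
\phi_k(y)=\min\{\mathrm{dist}(y,A_k),1/N\}.
\]
At least $N/2$ of the sets $A_k$ have at most $2m$ elements. For each of these, $\mathrm{dist}(y,A_k)\geq1/(8m)$ on a set of measure at least $1/2$. The two values of $\BE X_N$ therefore differ by at least $\frac1{16}\min\{1,N/(8m)\}$. The common answer is at $W_1$ distance at least half of this from one of the two laws.
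\end{proof}

\subsection{Operations that are not monotone}
Monotonicity cannot be dropped from Theorem~\ref{thm.tree}.

\begin{proposition}\label{p.fold}
Let $m=2j+1\geq3$. On $[-1,1]$ consider $X_k=\xi_k\min\{|X_{k-1}|+a,1\}$, where the $\xi_k$ are independent fair signs and $a=1/(4N)$. For a suitable initial law, Gauss compression after each step gives $\liminf_{N\to\infty}W_1(\mu_N,\hat\mu_N)\geq1/8$.
\end{proposition}
\begin{proof}
Choose distinct $x_1,\dots,x_j\in[\frac14,\frac12]$. Put
\[
\lambda_s=\frac12\delta_0+\frac1{4j}\sum_{i=1}^j(\delta_{x_i+s}+\delta_{-x_i-s}),\qquad0\leq s\leq\tfrac14,
\]
and start from $\lambda_0$. Parametrize measures with $m$ atoms by their ordered nodes and weights. The map to the moments of order $0,\dots,2m-1$ has an invertible Jacobian when the nodes are distinct and the weights positive, by Hermite interpolation. So it has uniformly Lipschitz local inverses on a compact neighborhood of the curve $(\lambda_s)$.

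All $\hat\mu_k$ are symmetric by (G1). If $\hat\mu_k$ is close to the curve, its middle atom is therefore at $0$. One step moves the other atoms outward by $a$, which is a translation in parameter space. It also splits the middle atom into atoms at $\pm a$, which changes the moments by $O(a^2)$. By (G1), the parameters of $\hat\mu_{k+1}$ are the translated parameters of $\hat\mu_k$ up to $O(a^2)$.

By induction, for large $N$ the parameters of $\hat\mu_k$ are within $O(ka^2)$ of those of $\lambda_{ka}$ for all $k\leq N$. Hence $\hat\mu_N\to\lambda_{1/4}$. But $\int|x|\id\mu_N=\int|x|\id\lambda_{1/4}+1/8$.
\end{proof}

\section{Discussion}\label{s.disc}
A compression rule for long computations should not be chosen by its error in one step. Optimal quadratic quantization minimizes that error in $W_2$, and by Theorem~\ref{thm.lower}(a) it eventually loses all the variance of Brownian motion. Moment-preserving rules have the same worst-case rate in one step, and Theorems~\ref{thm.tree} and~\ref{thm.em} show that they keep it.

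Theorem~\ref{thm.tree} is stated for trees because the inputs of each operation are then independent, so that marginal laws suffice. A block in which a value is reused, but which has a single output, can be treated as one vertex. Theorem~\ref{thm.lower}(b) rules out an extension to general monotone graphs. Theorem~\ref{thm.em} holds in every dimension because each Euler step is close to the identity.

Our comparisons with Monte Carlo count atoms and evaluations of the operations, and they assume exact arithmetic. Standard methods compute the Gauss rule of a law with $O(m)$ atoms in $O(m^2)$ arithmetic operations \cite{Gautschi}. We therefore do not claim a quadratic gain in running time for the $W_1$ error. The dependence on $\delta$ in Remark~\ref{r.chain} remains polylogarithmic when this cost is included.

\subsection{Future work}
Proposition~\ref{p.fold} concerns Gauss quadrature only. We do not know whether some other practical rule has a depth-independent error for all nonexpansive scalar recursions. It would also be useful to have a rule with the guarantees of Theorem~\ref{thm.tree} and nearly linear cost, and a version of that theorem in which moment bounds replace the lengths $|I_v|$.

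\end{document}
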